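# Topological Universality of the Set of Optimal Quantizers

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Every nonempty compact subset of a Euclidean space is shown to be homeomorphic to the set of optimal k-level quantizers, under squared error, for some k and some distribution in the plane. The distribution has no atoms, but it puts part of its mass on line segments. On the real line, by contrast, every component of the set of optimal quantizers is contractible.**

## I. Introduction

A distribution can have many optimal quantizers. In this paper I determine which topological spaces they can form, when the number of levels is allowed to depend on the space. The answer in the plane is that every finite-dimensional nonempty compact metric space occurs (Section III). For the distributions constructed, quantizers designed from an independent training sequence wander over the whole of that space (Section IV).

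Let P be a distribution on $\mathbb R^d$ with finite second moment, and write P for expectations as well as probabilities. An optimal k-level quantizer sends each point to the nearest of k centers $a=(a_1,\dots,a_k)$ chosen to minimize

$$W(a)=P\min_i|x-a_i|^2 .$$

Following Pollard [17], I identify such a quantizer with the distribution of its output. Write $M_k(P)$ for the set of these optimal measures, with the topology of the $L^2$ Wasserstein distance. If the support of P has fewer than k points, $M_k(P)$ consists of P alone. Otherwise the following facts are available from [17, Theorems 3, 7, and 9, Corollary 6, Lemma 8].

a) Each member of $M_k(P)$ has exactly k atoms. Passing to the atoms gives a one-to-one correspondence with the sets of centers that minimize W.

b) The set $M_k(P)$ is nonempty and compact. The atoms of its members stay in a bounded region and vary continuously.

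c) Optimal measures computed from the first n terms of a stationary, ergodic training sequence approach $M_k(P)$ almost surely.

By c), the large-sample behavior of k-means depends on what $M_k(P)$ looks like. It must be nonempty and compact. It must also embed in a Euclidean space, because a measure with k atoms is distinguished from all other such measures by its moments of order less than 2k. Is there any further restriction? There is none, even in the plane.

*1 Universality Theorem:* For each n there is a k with the following property. For every nonempty compact subset K of $\mathbb R^n$ there exists a nonatomic distribution P on $\mathbb R^2$, with compact support, such that $M_k(P)$ is homeomorphic to K.

Optimal centers for a distribution carried by a plane lie in that plane, so the theorem holds in every dimension $d\ge2$. The optimal quantizers of a planar source can form a seven-dimensional sphere, a Klein bottle, a solenoid, or a Menger sponge.

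Earlier work has concentrated on whether the optimum is unique. It is unique for log-concave densities on the line [12], [8]. Consequences of nonuniqueness for stability and for limit theorems are studied in [2], [4], and [9]. The familiar examples, including those in [17], come from ties or symmetries, and in the plane a symmetry group can only produce orbits made of finitely many points or circles. I know of no earlier determination of the possible sets.

The theorem is modeled on the universality theorems for point configurations [16] and planar linkages [11], whose solution sets are semialgebraic. Planar k-means has been made to simulate Boolean formulas, in order to prove NP-hardness [14]. Here it has to simulate exact equations between real numbers, involving arbitrary continuous functions.

Section II treats an easier problem, in which the dimension may grow with K. Section III divides the universality theorem into two statements about networks, which are proved in Section V. Section IV gives the consequence for training sequences and shows that the plane cannot be replaced by the line.

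The planar distributions that I construct put some mass on line segments. I do not know whether the theorem remains true for planar distributions with a density.

## II. Two Levels in Many Dimensions

The spherical normal distribution on $\mathbb R^d$ has one optimal 2-level quantizer for each line through the origin. A small perturbation can select any closed set of these lines.

*2 Theorem:* Let $d\ge2$, and let K be a nonempty closed set of lines through the origin of $\mathbb R^d$. There is a distribution P with a smooth, positive, log-concave density for which $M_2(P)$ is homeomorphic to K.

*Proof:* Choose an even smooth function $g\le0$ on the unit sphere that vanishes exactly in the directions of K. The cosine transform, which takes f to $\int|u\cdot v|f(v)\,dv$, is a bijection of the even smooth functions on the sphere (see [7]). Multiply the preimage of g by a radial bump supported away from the origin, then subtract a multiple of the bump. With suitable normalization, this gives an even smooth function $\eta$ of compact support for which

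$$\int\eta(x)\,dx=0,\qquad \int|u\cdot x|\,\eta(x)\,dx=g(u)+\text{constant}.$$

Add $\epsilon\eta$ to the standard normal density to define P. For small $\epsilon>0$ the result is positive and log-concave.

Let the half-space $\{u\cdot x>t\}$ have mass p and first moment S. Placing centers at the means of this half-space and its complement, and quantizing by that partition, gives distortion $P|x|^2-|S|^2/(p(1-p))$. Every optimal quantizer arises in this way, with S parallel to u. The optimal partitions are therefore exactly the maximizers of

$$B(u,t)=\frac{(u\cdot S)^2}{p(1-p)} .$$

For $\epsilon=0$ this is a function of t alone. It vanishes at infinity and has a unique maximum at zero [12], where its logarithm has second derivative $4/\pi-2<0$. The perturbation leaves B even in t, does not change it for large $|t|$, and changes it and its first two derivatives by $O(\epsilon)$ elsewhere. So for small $\epsilon$ each $B(u,\cdot)$ is still maximized only at zero. Finally, $B(u,0)=(P|u\cdot x|)^2$ is largest exactly where g vanishes. □

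This proof spends a free function on $\mathbb R^d$ to prescribe a function of $d-1$ variables. In the plane there is only one free function of two variables to spend, yet W must be exactly constant on a set of arbitrarily high dimension. The next section explains how that can be arranged.

## III. Representing Compact Sets by Networks

Each center interacts only with its neighbors, so K must first be described by local conditions in the plane. Consider the honeycomb lattice. Call the three directions in which lattice edges leave a vertex its *ports*.

*3 Definition:* A *network* is a finite subgraph of the honeycomb lattice, with oriented edges, together with the following data. Each vertex v has a linear subspace $L_v$ of the plane $\{\theta\in\mathbb R^3:\theta_1+\theta_2+\theta_3=0\}$, the coordinates being indexed by the ports of v. Each edge e has an increasing homeomorphism $g_e$ of $\mathbb R$ with $g_e(0)=0$.

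A *solution* assigns a point of $L_v$ to each v in such a way that

$$-\theta'=g_e(\theta) \tag{1}$$

for every edge e. Here $\theta$ and $\theta'$ are the coordinates at the ports where e starts and ends.

A network has only linear relations and monotone functions of one variable at its disposal. These are enough, thanks to the superposition theorems of Kolmogorov [13] and Bary [1].

*4 Theorem:* Every nonempty compact subset of $\mathbb R^n$ is homeomorphic to the solution set of a network whose underlying graph depends only on n.

The main work lies in making a quantizer solve the network.

*5 Theorem:* Suppose a network with V vertices and E edges has a compact solution set S. Put $k=2V+3E$. Then there is a nonatomic distribution P on $\mathbb R^2$, with compact support, for which $M_k(P)$ is homeomorphic to S. Moreover, P has a constant positive density on each of k disjoint disks, and every optimal quantizer, suitably labeled, sends the whole of the ith disk to its ith center.

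Together these give the universality theorem.

Most of the mass of P sits in the disks, which hold the centers near prescribed sites. The rest lies across the cell boundaries. When a center moves, it captures boundary mass, which pulls it further in the same direction. This pull can be made to cancel the restoring force of the disks exactly.

Three devices are needed. A companion center lets any analytic potential be imposed on the center at a vertex (8 Lemma). Three families of circles read off from that center's position three numbers whose sum is exactly zero (9 Lemma). A row of three centers along an edge transmits a reading through any increasing homeomorphism (10 Lemma).

## IV. Further Results on the Optimal Set

Fact c) leaves open the possibility that training sequences see only a small part of $M_k(P)$. For the distributions constructed here, independent sequences see all of it.

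*6 Theorem:* Let P be as in 5 Theorem. Let $Q_n$ be optimal for the empirical measure of the first n terms of an independent sequence of observations on P. With probability one, the set of limit points of $\{Q_n\}$ equals $M_k(P)$.

*Proof:* By c), and separability of $M_k(P)$, it suffices to show that a fixed optimal measure, with centers $a^0$, is almost surely a limit point. Restrict all centers to a closed ball containing the support of P, and put $f_a(x)=\min_i|x-a_i|^2$. Write the empirical distortion as $W+n^{-1/2}Z_n$. Because $f_a$ is uniformly Lipschitz in a, the processes $Z_n$ converge in distribution, in the uniform norm, to a centered Gaussian process Z [10].

Let h vanish off the disks and be affine on each of them, with $\int h\,dP=1$ and $\int xh\,dP=a_i^0$ over the ith disk. The function $\zeta(a)=P(hf_a)-(Ph)W(a)$ belongs to the reproducing kernel space of Z, and hence to the support of its law. At the minimizers of W,

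$$\zeta(a)=\sum_i|a_i-a^0_i|^2+\text{constant}.$$

For each $\epsilon>0$ the probability that $\|Z_n-\zeta\|<\epsilon$ has a positive lower limit. By the Hewitt–Savage zero-one law, this event almost surely occurs infinitely often. Thus $Z_n\to\zeta$ along a random subsequence. By b) and c), the centers $a^n$ of $Q_n$ converge along a further subsequence to a minimizer $a^*$ of W.

Optimality of $a^n$ for the sample and of $a^0$ for P gives $Z_n(a^n)\le Z_n(a^0)$. In the limit $\zeta(a^*)\le\zeta(a^0)$, which forces $a^*=a^0$. □

So every nonempty compact subset of a Euclidean space is, up to homeomorphism, the almost sure limit set of k-means for some planar source and some k. On the line not even a circle can occur as $M_k(P)$. The proof combines the quadrangle inequality for scalar quantization [19] with a standard argument about topological lattices (compare [6]).

*7 Theorem:* For every k and every P on the real line with finite second moment, each connected component of $M_k(P)$ is contractible.

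*Proof:* Assume the support has at least k points. Let X be the quantile function of P, and put $D(s,t)=\min_c\int_s^t(X-c)^2$. Cumulative masses identify $M_k(P)$ with the set of vectors $0=u_0\le\dots\le u_k=1$ that minimize $\sum D(u_{i-1},u_i)$. By a), minimizers have strictly increasing coordinates.

For $s\le s'<t\le t'$,

$$D(s,t)+D(s',t')\le D(s,t')+D(s',t).$$

Indeed, let c and c′ be the means of X over $(s,t')$ and $(s',t)$. If $c\le c'$, transfer $(t,t')$ from c to c′. Otherwise transfer $(s,s')$. Neither transfer increases the cost. It follows that the set of minimizers is closed under the coordinatewise operations $\wedge$ and $\vee$.

A component C is also closed under both, because $C\wedge C$ and $C\vee C$ are connected and contain C. Take a maximal chain in C. It is compact, it contains the least and greatest elements of C, and the sum of coordinates embeds it in $\mathbb R$. It has no gap $u<u'$, for then $w\mapsto(w\vee u)\wedge u'$ would map C continuously onto two points. The chain is therefore an arc. As u descends this arc, the maps $w\mapsto w\wedge u$ contract C to a point. □

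## V. Proofs of the Results of Section III

*Proof of 4 Theorem:* Assume that $n\ge2$ and $K\subset[0,1]^n$. I use two classical results, whose combination is noted in [18].

- Every continuous function on $[0,1]^n$ has the form $\sum_{j=0}^{2n}f_j\bigl(\sum_i f_{ij}(x_i)\bigr)$, with continuous functions $f_j$ and $f_{ij}$ of one variable [13].
- Every continuous function on a compact interval is a sum of three functions, each a composition of two absolutely continuous functions [1].

An absolutely continuous function on a compact interval is a difference of two continuous, strictly increasing functions, and these extend to homeomorphisms of $\mathbb R$. The distance from x to K can therefore be computed on the cube by a finite program of additions, subtractions, and increasing homeomorphisms. The pattern of the program depends only on n.

Let the program also compute $g(x_i)-x_i$ for each i, where g is an increasing homeomorphism whose set of fixed points is $[0,1]$. All $n+1$ outputs vanish if and only if $x\in K$. Every intermediate quantity is a continuous function of x. Subtract from each quantity its value at one chosen point of K, so that all the homeomorphisms fix zero.

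Draw the program as a circuit. Its nodes are inputs and outputs, of degree one, and adders and splitters, of degree three. Each connection applies a monotone homeomorphism that fixes zero, possibly just a change of sign.

Remove crossings by the usual device (compare [15]). Where x crosses y, split off a copy of each, add the copies, and split the sum. Subtract x from the branch on its side to recover y, and subtract y from the other branch to recover x.

Subdivide every connection twice. The result is a planar graph of maximum degree three. Every planar graph is a minor of a square grid, hence of the honeycomb, and a minor of maximum degree three is a topological minor [5]. So some further subdivision is a subgraph of the honeycomb.

Number the ports in use first, and choose $L_v$ as follows:

- at an adder, the whole plane;
- at a splitter, the span of $(1,1,-2)$;
- at an input, the span of $(1,-1,0)$;
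- at an output, $\{0\}$;
- at a vertex of degree two, the span of either $(1,-1,0)$ or $(1,1,-2)$.

The last choice controls a sign, so a subdivided connection can impose any monotone homeomorphism fixing zero between the coordinates at its ends. In particular it can absorb the signs and factors of two introduced at the nodes. The solutions now correspond homeomorphically to the points of K. □

The proof of 5 Theorem needs a formula for W near a reference configuration of *sites* $b=(b_1,\dots,b_k)$. It is convenient to let P be a finite measure and normalize at the end.

A *bridge* between two sites is a finite measure $\nu$ that gives no mass to their perpendicular bisector. For centers a and a′ near the two sites, define

$$I(a,a')=\nu\bigl[\min(|x-a|^2,|x-a'|^2)-|x-a(x)|^2\bigr],$$

where $a(x)$ is the center whose *site* is nearer to x. The integrand is never positive, so removing part of a bridge can only increase I.

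Suppose P gives the Voronoi cell of $b_i$ mass $p_i$ and mean $b_i$. Suppose also that, when the centers move from b to a, only mass belonging to bridges changes cells, and only between the two cells of its own bridge. Then

$$W(a)-W(b)=\sum_i p_i|a_i-b_i|^2+\sum_{\text{bridges}}I . \tag{2}$$

In the next three lemmas, letters such as a and b denote single points of the plane.

*8 Lemma:* Let $b=(-3/5,0)$ and $b'=(3/5,0)$. Let $\psi$ be real analytic near b, with $\psi(b)=0$ and $\nabla\psi(b)=0$. There exist $p>0$, a bridge with continuous positive density on a rectangle $[-\delta_0,\delta_0]\times[-7/10,7/10]$, and an analytic map $\gamma$ with $\gamma(b)=b'$, such that

$$p|a-b|^2+p|a'-b'|^2+I(a,a')\ge\psi(a) \tag{3}$$

for $(a,a')$ near $(b,b')$, with equality if and only if $a'=\gamma(a)$.

*Proof:* Put $h=3/5$ and $Y=7/10$, and write $x=(\xi,y)$. Let $\ell$ be the first coordinate of $a'-a$, and let $\xi=\beta+my$ be the bisector of a and a′. Then $|x-a|^2-|x-a'|^2=2\ell(\xi-\beta-my)$. For a bridge with density f, and small $(\beta,m)$,

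$$I(a,a')=-2\ell\int_{-Y}^{Y}\int_0^{\beta+my}(\beta+my-\xi)f(\xi,y)\,d\xi\,dy. \tag{4}$$

I first decide what the double integral should be, then find f.

Since a′ is the reflection of a in the bisector, $(a,\beta,m)$ are analytic coordinates for the pair. The function

$$N=\frac{p|a-b|^2+p|a'-b'|^2-\psi(a)}{2\ell}$$

vanishes with its gradient at $(b,0,0)$, and for large p its Hessian there is positive definite. By the implicit function theorem, for each small $(\beta,m)$ it has a unique minimizer $a^*(\beta,m)$ in a fixed small disk about b. Both $a^*$ and the minimum value $H(\beta,m)$ are analytic. Expand $H=\sum_{j\ge2}H_j$ in homogeneous polynomials.

Write $z=a-b$ and $z'=a'-b'$. To first order, $\beta=(z_1+z_1')/2$ and $m=(z_2-z_2')/(2h)$. If $\psi$ were zero, $a^*-b$ would therefore have linear part $(\beta,hm)$, and

$$H_2/p=(\beta^2+h^2m^2)/(2h).$$

For the given $\psi$, these are the limits as $p\to\infty$. Because $h<Y$, the limiting quadratic form equals $\int_{-Y}^Y(\beta+my)^2w(y)\,dy$ for some even, continuous, strictly positive w. Every nearby form is obtained by adding a small quadratic polynomial to w. Fix p so large that $a^*$ is locally invertible and

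$$H_j(\beta,m)=\int_{-Y}^{Y}(\beta+my)^j\,w_j(y)\,dy \tag{5}$$

holds for $j=2$ with a continuous, strictly positive $w_2$.

For $j\ge3$, equation (5) prescribes the moments of $w_j$ of orders 0 through j. They are coefficients of $H_j$ divided by binomial coefficients, so analyticity bounds them by $C^j$. Let $\Lambda$ be the linear functional on polynomials of degree at most j with these moments. Take $w_j=\sum_{i\le j}\Lambda(\pi_i)\pi_i$, where the $\pi_i$ are the orthonormal Legendre polynomials on $[-Y,Y]$. Their coefficients grow at most exponentially, so $\sup|w_j|\le C_1^{\,j}$.

The series

$$f(\xi,y)=\sum_{j\ge2}j(j-1)\,w_j(y)\,\xi^{j-2}$$

thus converges uniformly, and is positive, for $|\xi|\le\delta_0$ with $\delta_0$ small. By (5), it makes the double integral in (4) equal to H. The difference between the two sides of (3) is then $2\ell(N-H)\ge0$. It vanishes exactly when $a=a^*(\beta,m)$. That equation determines $(\beta,m)$, and hence a′, as an analytic function of a. □

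For the next lemma let $u_1,u_2,u_3$ be unit vectors with sum zero. For s and a near zero define

$$r(s)=(1+s+s^2)^{1/2},\qquad t_l(a)=\frac{2u_l\cdot a-|a|^2}{1-2u_l\cdot a},\qquad \alpha(s)=\frac\pi3-\arctan\frac{\sqrt3}{1+2s}.$$

The function $\alpha$ vanishes at zero and has positive derivative. The circles in the proof form a classical hexagonal web; see [3] for the theory of webs.

*9 Lemma:* For a near zero,

$$\int_0^t\bigl(|(1+s)u_l-a|^2-r(s)^2\bigr)ds=\tfrac12(1-2u_l\cdot a)\bigl[(t-t_l(a))^2-t_l(a)^2\bigr]. \tag{6}$$

The map $\Theta(a)=\bigl(\alpha(t_l(a))\bigr)_{l=1,2,3}$ is an analytic diffeomorphism from a neighborhood of zero onto a neighborhood of zero in the plane $\theta_1+\theta_2+\theta_3=0$.

*Proof:* The integrand equals $(1-2u_l\cdot a)(s-t_l(a))$, which gives (6).

The circle with center $(1+s)u_1$ and radius $r(s)$ passes through $-u_2$ and $-u_3$ for every s, and it passes through a when $s=t_1(a)$. The chord joining $-u_2$ and $-u_3$ has length $\sqrt3$, lies at distance $1/2+s$ from the center, and separates the center from a. It therefore subtends the angle $2\pi/3+\alpha(t_1(a))$ at a.

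The same holds for the other two sides of the triangle with vertices $-u_1,-u_2,-u_3$. Since a is inside this triangle, the three angles add to $2\pi$. Finally, the derivative of $\Theta$ at zero is a positive multiple of $a\mapsto(u_l\cdot a)_l$, which has rank two. □

In the last lemma, real numbers are also regarded as points on the horizontal axis of the plane.

*10 Lemma:* There is an absolute constant $\tau_0>0$ with the following property. Let T be a compact interval with $0\in T\subset[-\tau_0,\tau_0]$. Let $q_0$ and $q_3$ be strictly increasing functions on T that vanish at zero and satisfy $q_0(\tau)+q_3(\tau)=\tau$. Put

$$x_0=1+q_0,\quad x_3=7+q_3,\quad R_0=r(q_0)^2,\quad R_3=r(-q_3)^2 .$$

Then there are continuous functions $R_1,R_2$ and strictly increasing functions $q_1,q_2,x_1,x_2,y_1,y_2,y_3$ on T, the latter Lipschitz with an absolute constant, such that $q_j(0)=0$, $x_j(0)=2j+1$, $y_i(0)=2i$, and for $i=1,2,3$ the function

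$$e_i(a,\sigma,\sigma')=|a-2i|^2-\int_0^{\sigma}\bigl(|x_{i-1}-a|^2-R_{i-1}\bigr)dq_{i-1}+\int_0^{\sigma'}\bigl(|x_i-a|^2-R_i\bigr)dq_i$$

is nonnegative on $\mathbb R^2\times T\times T$. It vanishes if and only if $\sigma=\sigma'$ and $a=y_i(\sigma)$.

*Proof:* Think of the $y_i$ as moving centers, the $x_j$ as cell boundaries, and $q_j$ as the mass swept over by the jth boundary. Put

$$y_1=x_0+r(q_0),\qquad y_3=x_3-r(-q_3),$$

and for $j=1,2$ put $x_j=(y_j+y_{j+1})/2$ and $R_j=(x_j-y_j)^2$. Then $R_{i-1}=(x_{i-1}-y_i)^2$ and $R_i=(x_i-y_i)^2$ for each i.

It remains to find $q_1$, $q_2$, and $y_2$. Require each center to stay at the mean of its cell:

$$(1+q_i-q_{i-1})\,\dot y_i=(x_i-y_i)\,\dot q_i+(y_i-x_{i-1})\,\dot q_{i-1},\qquad i=1,2,3. \tag{7}$$

Solve the first and third equations, then the second, to get

$$\dot q_1=A\dot q_0,\qquad \dot q_2=B\dot q_3,\qquad \dot y_2=C\dot q_0+D\dot q_3 .$$

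The coefficients are fixed smooth functions of the state $(q_0,q_1,q_2,q_3,y_2)$. All four equal 1/2 at the initial state $(0,0,0,0,4)$.

The functions $q_0$ and $q_3$ have Lipschitz constant at most one. Picard iteration therefore gives a Lipschitz solution on T, with all four coefficients between 1/4 and 1, provided $\tau_0$ is a small enough absolute constant. The monotonicity assertions follow.

Complete the square to write $e_i=\mu|a-\bar y|^2+F(\sigma,\sigma')$, where

$$\mu=1+q_i(\sigma')-q_{i-1}(\sigma),\qquad \mu\bar y=2i+\int_0^{\sigma'}x_i\,dq_i-\int_0^\sigma x_{i-1}\,dq_{i-1}.$$

For small $\tau_0$, the mass $\mu$ is positive and $\bar y$ lies strictly between the ranges of $x_{i-1}$ and $x_i$. Hence $\bar y(\sigma,\sigma')$ is strictly increasing in $\sigma$. Integration of (7) gives $\bar y(\tau,\tau)=y_i(\tau)$.

The function F is a smooth function of finitely many Lipschitz functions, each depending on $\sigma$ or $\sigma'$ alone. So the chain rule applies almost everywhere along coordinate lines and along the diagonal, with

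$$\partial_\sigma F=-\bigl[(x_{i-1}(\sigma)-\bar y)^2-(x_{i-1}(\sigma)-y_i(\sigma))^2\bigr]\dot q_{i-1}(\sigma),$$

$$\partial_{\sigma'}F=\bigl[(x_i(\sigma')-\bar y)^2-(x_i(\sigma')-y_i(\sigma'))^2\bigr]\dot q_i(\sigma').$$

Both brackets vanish on the diagonal, so $F(\tau,\tau)=F(0,0)=0$. Because $y_i(\sigma')=\bar y(\sigma',\sigma')$, the second bracket has the sign of $\sigma'-\sigma$. As $q_i$ is strictly increasing, F is positive off the diagonal. □

*Proof of 5 Theorem:* Give the honeycomb edges length 8. On each edge of the network place three sites, at distances 2, 4, and 6 from its start, and assign each the mass 1. Place a site at each vertex v, and a companion site at distance 6/5 from v, midway in angle between two ports.

With v as origin and $u_1,u_2,u_3$ as its ports, define

$$\psi_v(a)=\operatorname{dist}(\Theta(a),L_v)^2+\tfrac12\sum_l(1-2u_l\cdot a)\,t_l(a)^2,$$

the sum running over the ports in use. This function is analytic and vanishes with its gradient at v. After a rigid motion, 8 Lemma supplies a mass $p_v$ for v and for its companion, a rectangular bridge between them, and a map $\gamma_v$.

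The bridges will be concentrated near the middle segments of these rectangles and near the points at distances 1, 3, 5, and 7 along each edge. Each such point is strictly nearer to its own two sites than to any other. To check the close cases, put v at the origin and its companion at $(6/5,0)$, so that the nearest edge sites are among $(1,\pm\sqrt3)$ and $(-2,0)$.

- The segment $\{3/5\}\times[-7/10,7/10]$ has squared distance at most 0.85 from its own sites and more than 1.2 from the others.
- The points $(1/2,\pm\sqrt3/2)$ have squared distance 1 from their own sites and 1.24 from the companion.

Fix $\epsilon>0$ so small that these strict comparisons persist, and 8 Lemma and 9 Lemma apply, throughout

$$U=\{a:|a_i-b_i|\le\epsilon\text{ for every }i\}.$$

Let $\delta$ be a small positive number, and put $\lambda=\delta^2$. Constants in the $O(\cdot)$ terms below depend on the network but not on $\delta$. Cut each rectangular bridge down to half-width $\delta$.

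Let J be a compact interval containing zero and every coordinate of every point of S. For an edge e, consider the pairs $(q_0,q_3)=(t,-t')$ for which

$$\alpha(t)/\lambda\in J,\qquad -\alpha(t')/\lambda=g_e\bigl(\alpha(t)/\lambda\bigr). \tag{8}$$

They form the graph of an increasing homeomorphism between intervals of length $O(\lambda)$, passing through the origin. Parametrize the graph by $\tau=q_0+q_3$, and apply 10 Lemma with e as horizontal axis. For $j=0,1,2,3$, let the image of the measure $dq_j$ under $x_j$ be the bridge between the sites at $2j$ and $2j+2$. These bridges have no atoms, and their masses and lengths are $O(\lambda)$.

Complete P by adding a uniform measure on a disk of radius $\delta$ for each site. Choose its mass and center so that the Voronoi cell has the assigned mass and has its mean at the site. The disk then lies within $O(\delta)$ of the site.

For small $\delta$, every configuration in U sends the ith disk to $a_i$, and (2) holds on U. Also $W(b)=O(\delta)$, whereas a configuration with no center within $\epsilon$ of some site has distortion bounded away from zero. So all minimizers of W lie in U, after labeling.

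Now evaluate (2). For the jth bridge on an edge, with centers a on the left and a′ on the right, $|x-a|^2-|x-a'|^2$ increases along the edge. Consequently

$$I(a,a')=\min_{\sigma_j\in T}\left[\int_0^{\sigma_j}\bigl(|x_j-a|^2-R_j\bigr)dq_j-\int_0^{\sigma_j}\bigl(|x_j-a'|^2-R_j\bigr)dq_j\right].$$

Allot the first integral to a and the second, with its sign, to a′. The three centers on the edge then contribute the terms $e_i(\,\cdot\,,\sigma_{i-1},\sigma_i)$ of 10 Lemma. Each end vertex receives an integral of the form (6). Its upper limit, which I call $s_l$, is $q_0(\sigma_0)$ at the start of the edge and $-q_3(\sigma_3)$ at the end.

Restoring the rectangular bridges to full width can only lower the right-hand side of (2). It follows that on U

$$W(a)-W(b)\ \ge\ \min_\sigma\Bigl[\sum_{\text{edges}}(e_1+e_2+e_3)+\sum_vE_v\Bigr]. \tag{9}$$

Here, with v as origin, $a_v$ its center, and $a'_v$ the center at its companion site $b'_v$,

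$$\begin{aligned}E_v={}&\bigl[p_v|a_v|^2+p_v|a_v'-b_v'|^2+I(a_v,a_v')-\psi_v(a_v)\bigr]\\&+\operatorname{dist}(\Theta(a_v),L_v)^2+\tfrac12\sum_l(1-2u_l\cdot a_v)\bigl(s_l-t_l(a_v)\bigr)^2 .\end{aligned}$$

Equality holds in (9) when all centers are within $O(\lambda)$ of their sites, because the bisectors then stay inside the narrowed rectangles.

Every term on the right of (9) is nonnegative. By the three lemmas, they all vanish exactly when both of the following hold.

i) At each vertex, $a_v'=\gamma_v(a_v)$ and $\Theta(a_v)\in L_v$.

ii) On each edge the four $\sigma_j$ have a common value $\tau$, the three centers lie at $y_i(\tau)$, and the readings $t_l$ at the two end vertices are $q_0(\tau)$ and $-q_3(\tau)$.

By (8), these conditions make the points $\Theta(a_v)/\lambda$ a solution of the network. Conversely, for small $\lambda$ each point of S determines the $a_v$, and through them all the other centers, uniquely and continuously. The resulting centers satisfy i) and ii), and they lie within $O(\lambda)$ of their sites, where (9) is an equality.

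The minimum of W is therefore $W(b)$, and its minimizers in U form a homeomorphic copy of S. By facts a) and b) of Section I, so does $M_k(P)$. □
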